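# Sharp Low-Density Stretch and Polynomial Time Asymptotically Optimal Makespan for Sparse Robot Swarms in Open Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much longer does a swarm of labeled robots need to reconfigure than its slowest member would need alone? We study this question in obstacle-free Euclidean space of any fixed dimension $k\ge2$. The robots are translating unit cubes with unit top speed. Every axis-parallel cube of side $r$ contains at most $\rho r^k$ starts and at most $\rho r^k$ goals, where $\rho<1$. Let $D$ be the largest start–goal distance.

We determine the worst-case ratio of the optimal makespan OPT to $D$, in the limit $D/r\to\infty$, to leading order as $\rho\to0$. It is $1+(2+o(1))\rho$ in three dimensions and $1+(\pi^2/2+o(1))\rho^2$ in the plane. For fixed $\rho<1$ and $\varepsilon>0$, we also give a polynomial time algorithm that solves every such instance with makespan at most $(1+\varepsilon)\mathrm{OPT}+Cr$, where $C$ is a very large constant. Its plans obey prescribed bounds on acceleration, jerk and snap. At small density and with separated starts and goals, both results extend to any convex robot shape, with density measured relative to the densest packing by translates.

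## I. Introduction

Moving a fleet of unmanned aerial vehicles (UAVs) between two formations, each vehicle to its own goal, is a labeled multi-robot path planning (MRPP) problem. Minimizing the completion time, or *makespan*, is NP-hard already on obstacle-free grids [3]. Guo, Feng and Yu [1] nevertheless obtained an asymptotic ratio of at most $5/3$ in polynomial time, for random instances that occupy up to a third of a 3D grid. They named vehicle dynamics and downwash as directions for further work.

That ratio compares a grid plan with the best grid plan. A UAV can fly in any direction, it cannot change velocity instantly, and its goal need not be random. Two questions therefore remain. How close to the true optimum can an efficient planner come? How much time does congestion cost?

In this work, we answer both questions asymptotically for open space. Robots are unit cubes in $\mathbb R^k$, and starts and goals have density at most $\rho<1$ at some scale $r$ (Section II). Any fixed positive clearance between the robots implies this condition.

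- **Every such instance can be solved nearly optimally** (Theorem IV.1). For fixed $\rho$ and $\varepsilon$, a smooth plan of makespan at most $(1+\varepsilon)\mathrm{OPT}+Cr$ is computable in polynomial time. The constant $C$ depends neither on the number of robots nor on the extent of the swarm.
- **Congestion has a sharp price** (Theorem IV.2). Let $\omega_j$ be the volume of the unit ball in $\mathbb R^j$. As $D/r\to\infty$ and then $\rho\to0$, the worst-case *stretch* $\mathrm{OPT}/D$ is
$$1+(c_k+o(1))\,\rho^{2/(k-1)},\qquad c_k=\frac12\Big(\frac{k\omega_k}{\omega_{k-1}}\Big)^{2/(k-1)}.$$
In particular, $c_2=\pi^2/2$ and $c_3=2$.
- **Random instances pay no such price** (Corollary IV.1). In a large $m_1\times m_2\times m_3$ box of bounded aspect ratio, at any fixed density below one, the makespan is asymptotically $\sqrt{m_1^2+m_2^2+m_3^2}$ with high probability. The grid plans of [1] have the guarantee $m_1+2m_2+2m_3+o(m_1)$.

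Corollary IV.2 extends the first two results to balls, downwash ellipsoids and other convex shapes, at small density and with disjoint bounding cubes at the starts and at the goals. All of these guarantees are asymptotic. The constant $C$ is far too large for practical use, and robots may leave the region that contains the starts and goals.

The main step is to show that robots can imitate a fluid whose streams pass through one another, provided that its total density stays below one. Two streams can share a region by forming thin layers parallel to their relative velocity. We separate many streams one pair at a time, at rapidly decreasing scales. The layers must be rebuilt often, but each rebuilding is much shorter than the flight that it enables.

**Related Work.** Constant stretch on grids is due to Demaine et al. [3] and Yu [4]. Guo and Yu [2] refine the ratios of [1] and extend them to higher occupancy. In continuous space, constant factors are known for separated discs [3], for randomly labeled robots in 2D and 3D [5], and for dense discs in a rectangle [6]. For tightly packed discs, the stretch can grow with their number [3]. Exact algorithms for squares with $\ell_1$ speed are doubly exponential in the number of robots [7].

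Stronger guarantees are available for unlabeled robots [8], [9]. Trajectory optimizers for labeled fleets handle dynamics at large scale [10], [11], but do not approximate the makespan within a proven factor. To our knowledge, neither a ratio tending to one nor the dependence of stretch on density was known for general labeled instances of positive density in continuous space.

Several ingredients are borrowed. Our fluid plans are a density-limited form of Brenier's generalized flows [12], whose approximation by classical flows was studied by Shnirelman [13]. They also relax the flow formulation of MRPP [14]. Repeated layering comes from convex integration [15], and Lemma IV.1 is in the spirit of Moser [16]. Random waypoints go back to Valiant and Brebner [17]. Local rearrangement combines Beneš's network [18] with the side lanes of [1]. The lower bound uses a classical weight, familiar from Tarski's plank problem, that has the same integral along every chord of a ball.

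## II. Preliminaries

### A. Multi-Robot Path Planning in Open Space

Fix $k\ge2$, and write $|\cdot|$ for the Euclidean norm. Robot $i\in\{1,\dots,n\}$ at position $p_i$ occupies $p_i+[-\frac12,\frac12]^k$. A configuration is *collision-free* if $\|p_i-p_j\|_\infty\ge1$ for all $i\ne j$. An instance consists of collision-free configurations $S=(s_i)$ and $G=(g_i)$, and $D=\max_i|s_i-g_i|$.

A *plan* of makespan $T$ consists of 1-Lipschitz paths $p_i:[0,T]\to\mathbb R^k$ from $s_i$ to $g_i$ that are collision-free at all times. OPT is the infimum of the makespans, so $\mathrm{OPT}\ge D$.

Fix also positive numbers $\kappa_2,\dots,\kappa_J$. A plan is *smooth* if its paths, extended as constants outside $[0,T]$, are $C^\infty$ and satisfy $|p_i^{(j)}|\le\kappa_j$ for $2\le j\le J$. We output smooth plans, but compare them with OPT, which respects only the speed limit.

An *$r$-cube* is a translate of $[0,r)^k$. For $r\ge1$, a configuration is *$(\rho,r)$-sparse* if every $r$-cube contains at most $\rho r^k$ robot positions. An instance is $(\rho,r)$-sparse if $S$ and $G$ are. For example, pairwise $\ell_\infty$-distances of at least $\sigma>1$ give $(\sigma^{-k},\sigma)$-sparsity. Sparsity is preserved when $r$ is replaced by an integer multiple. By covering with $r$-cubes,
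$$\text{a closed axis-parallel cube of side } w \text{ holds at most } \rho(w+r)^k \text{ robots.}\tag{1}$$

A *flight* moves all robots simultaneously along segments $p_i+tu_i$, $t\in[0,1]$. Its *length* is $L=\max_i|u_i|$. A flight may contain collisions unless we say otherwise.

A collision-free flight can be executed smoothly in time $L+t_0$, where $t_0$ is a constant. Indeed, convolve the ramp $\min(\max(t,0),L)$ with a smooth probability density dilated to $[0,t_0]$. The result $\chi$ satisfies $0\le\chi'\le1$ and $|\chi^{(j)}|=O(t_0^{1-j})$. For large $t_0$, the paths $p_i+\chi(t)u_i/L$ are as required.

Constants may depend on $k$ and the $\kappa_j$. Other dependencies are stated or shown by subscripts. *Polynomial time* means polynomial in $n$ and $\log(D+r+1)$, with real arithmetic, square roots and floors at unit cost.

### B. High-Level Reconfiguration via Fluid Plans

A *fluid plan* of duration $T$ assigns to each robot a random 1-Lipschitz path $\gamma_i:[0,T]\to\mathbb R^k$ from $s_i$ to $g_i$. It has *load* $\lambda$ at scale $r$ if
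$$\sum_i\Pr[\gamma_i(t)\in Q]\le\lambda r^k\quad\text{for every time } t \text{ and every } r\text{-cube } Q.$$
Collisions are otherwise ignored. Bound (1), with $\lambda$ in place of $\rho$, then holds in expectation at every time.

## III. Methods

Algorithm 1 builds a smooth plan whenever a fluid plan of load $\lambda<1$ exists. The following subsections describe its parts.

> **Algorithm 1: WEAVE**
>
> **Input:** a $(\lambda,r)$-sparse instance and a target duration $T$.
> 1. Solve a linear program that assigns coarse routes. Fail if it is infeasible.
> 2. Spread the robots of each route evenly over a moving cube.
> 3. In each resulting flight, separate the velocity classes one pair at a time.
> 4. Join $S$, the separated flights and $G$ by local shuffles.

### A. Routing Flocks by Linear Programming

A *class* of a flight consists of all robots with a given displacement $u_i$, so each class moves rigidly. Let $r_0$ be a large integer constant, to be chosen later. For a class $\mathcal A$, a closed ball $B$ and a given moment, put
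$$d_{\mathcal A}(B)=r_0^{-k}\max_Q\ \#\{\text{robots of }\mathcal A\text{ in }Q\cap B\},$$
where $Q$ ranges over $r_0$-cubes.

The flight is *$(\lambda,\ell)$-thin* if $\sum_{\mathcal A}d_{\mathcal A}(B)\le\lambda$ at every moment, for every ball $B$ of radius $\ell$. Each class is charged its own maximum in $B$, so thinness is stronger than sparsity. Two classes are *$\ell$-apart* if robots of one are always more than $2\ell$ away from robots of the other.

Let $\delta$ be the reciprocal of a large integer, and set
$$M=\delta^{-2},\qquad\tau=\delta^2T,\qquad R=\delta T,\qquad h=\delta\tau/\sqrt k.$$
Let $[x]$ be a point of $h\mathbb Z^k$ nearest to $x$, with ties broken by a fixed rule. Thus $|[x]-x|\le\delta\tau/2$. A *route* is a sequence $q=(q_0,\dots,q_M)$ in $h\mathbb Z^k$ with $|q_{j+1}-q_j|\le(1+\delta)\tau$.

The linear program has a variable $y_q\ge0$ for each route whose endpoints are $([s_i],[g_i])$ for some $i$. For each such pair of endpoints, its variables must sum to the number of robots with that pair. In addition, for $0\le j\le M$ and $z\in\tau\mathbb Z^k$,
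$$\sum_{q:\ \|q_j-z\|_\infty\le R/2+4\tau}y_q\ \le\ \big\lceil\lambda(R+10\tau)^k\big\rceil.\tag{2}$$
There are $O_\delta(n)$ variables and nonempty constraints. Each constraint involves $O_\delta(1)$ routes.

**Lemma III.1 (Flocks).** *Let $0<\eta<1-\lambda$. Take $\delta$ small in terms of $\eta$, take $r_0$ large in terms of $\delta$, and suppose that $\tau\ge\max(r,r_0)$.*

*(a) If a fluid plan of duration $T$ and load $\lambda$ exists, the program is feasible.*

*(b) Any solution yields $M$ consecutive $(\lambda+\eta,\tau)$-thin flights. Each has length at most $(1+\delta)\tau$ and $O_\delta(1)$ classes. Robot $i$ begins within $O(\delta T)$ of $s_i$ and ends within $O(\delta T)$ of $g_i$.*

*Proof.* (a) The sequence $([\gamma_i(j\tau)])_j$ is a route. Let $y_q$ be the expected number of robots with route $q$. A robot counted in (2) lies, at time $j\tau$, in the cube of side $R+9\tau$ centered at $z$. So (1) gives (2).

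(b) Assign each robot to a route with its endpoints, so that route $q$ receives $n_q\le\lceil y_q\rceil$ robots. Call these robots a *flock*. Give them distinct offsets in $[-R/2,R/2]^k$, taken from an axis-parallel lattice of spacing $R/\lceil n_q^{1/k}\rceil$. In flight $j$, the center of the flock moves from $q_j$ to $q_{j+1}$ and the offsets stay fixed. Only thinness needs checking.

By (2), $n_q=O(R^k)$. The number of robots of the flock in an $r_0$-cube, divided by $r_0^k$, is therefore at most
$$\big(\lceil n_q^{1/k}\rceil/R+1/r_0\big)^k\le y_q/R^k+O(1/r_0).$$
Given a ball $B$ of radius $\tau$, choose $z\in\tau\mathbb Z^k$ nearest to its center. Every flock that meets $B$ during flight $j$ is counted in (2). Hence
$$\sum_{\mathcal A}d_{\mathcal A}(B)\le\lambda(1+10\delta)^k+O_\delta(1/r_0)\le\lambda+\eta.\qquad\blacksquare$$

### B. Weaving the Classes Through One Another

**Lemma III.2 (Separating Two Classes).** *For every $\eta\in(0,1)$ there is $c\in(0,1)$ with the following property. Suppose that $r_0\ge1/c$ and $r_0/c\le b\le\ell/(100\sqrt k)$. Consider a $(\lambda,\ell)$-thin flight of length at most $\ell/100$, with $\lambda\le1$, and two of its classes $\mathcal A,\mathcal A'$.*

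*The segments of the robots in these classes can be translated, each by at most $\sqrt k\,b$, so that the flight becomes $(\lambda+\eta,cb)$-thin and the two classes are $cb$-apart. Classes that were $\ell$-apart remain $cb$-apart.*

*Proof.* Put $\theta=\eta/5$. We will take $c$ small in terms of $\theta$. Let $u,u'$ be the displacements of the two classes. Since $k\ge2$, there is a unit vector $e$ orthogonal to $u-u'$.

*Step 1: Densities.* Tile space by a rotated grid of cubes of side $b$, called *boxes*, with one axis along $e$. Write $X\sim Y$ if the centers of boxes $X,Y$ are within $\ell/10$. Counting robots at the start of the flight, define
$$a_X=\theta+\frac{|\mathcal A\cap X|}{b^k},\qquad a'_Y=\theta+\frac{|\mathcal A'\cap Y|}{b^k},$$
$$\mu_X=a_X+\max_{Y\sim X}a'_Y,\qquad\mu'_Y=a'_Y+\max_{X\sim Y}a_X.$$
If $X\sim Y$, both $\mu_X$ and $\mu'_Y$ are at least $a_X+a'_Y$. Thus
$$a_X/\mu_X+a'_Y/\mu'_Y\le1\qquad(X\sim Y).\tag{3}$$

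Let $B$ be a ball of radius $\ell$ whose center is within $cb$ of $X+tu$. It contains $X+tu$, and it contains $Y+tu'$ for every $Y\sim X$. Each of these boxes is covered by $r_0$-cubes of total volume at most $(b+2\sqrt k\,r_0)^k\le(1+\theta)b^k$. Since classes move rigidly,
$$\mu_X\le d_{\mathcal A}(B)+d_{\mathcal A'}(B)+4\theta,\tag{4}$$
where the right side refers to the original flight at time $t$. In particular, $2\theta\le\mu_X\le2$. The symmetric statements hold for $\mu'_Y$.

*Step 2: Placement.* Let the slab $W_X$ be the lowest $a_X/\mu_X$ fraction of $X$ in direction $e$. Let $W'_Y$ be the highest $a'_Y/\mu'_Y$ fraction of $Y$.

Take a cubic lattice aligned with the boxes, with $\mu_X$ points per unit volume. Its spacing is at most $1/\theta\le cb$. The number of its points at distance more than $cb$ from the complement of $W_X$ is at least
$$\mu_X\big(\operatorname{vol}W_X-3kc\,b^k\big)\ge(a_X-6kc)\,b^k\ge|\mathcal A\cap X|.$$
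Move the starting positions of the robots in $\mathcal A\cap X$ to distinct such points. Place $\mathcal A'\cap Y$ in $W'_Y$ in the same way, using density $\mu'_Y$. No robot leaves its box.

*Step 3: Separation.* The moving slabs $W_X+tu$ and $W'_Y+tu'$ have disjoint interiors at all times. If $X\not\sim Y$, they are too far apart to meet. If $X\sim Y$, their projections onto $e$ have disjoint interiors by (3), and the two projections move equally.

Slabs of the same class also have disjoint interiors. Robots in different slabs are therefore always more than $2cb$ apart. Classes that were $\ell$-apart remain $cb$-apart, because no robot was shifted by more than $\ell/100$.

*Step 4: Thinness.* A ball $B'$ of radius $cb$ contains robots from at most one slab. Suppose that this slab is $W_X+tu$; the other cases are symmetric or trivial. An $r_0$-cube contains at most $(\mu_X^{1/k}r_0+\sqrt k)^k$ points of its lattice. The two classes together thus contribute at most $\mu_X+\theta$ to the new sum for $B'$.

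Let $B$ be the concentric ball of radius $\ell$. By (4), this contribution exceeds the old value of $d_{\mathcal A}(B)+d_{\mathcal A'}(B)$ by at most $5\theta=\eta$. Every other class contributes at most its old value for $B$. $\blacksquare$

After these shifts, one flight need not end where the next begins. We call the mismatch a *jump*. Its *size* is the largest distance between the two positions of a robot.

**Proposition III.1 (Weaving).** *Fix $K$, $\delta>0$ and $\eta>0$, and let $\lambda+\eta<1$. Take $r_0$ large in terms of $K$ and $\eta$, and then $\ell$ sufficiently large. A $(\lambda,\ell)$-thin flight of length $L\le2\ell$ with at most $K$ classes can be replaced by $O_{K,\delta,\eta}(1)$ collision-free flights of total length $L$, such that:*

*(a) the jumps, including those from the original start and to the original end, have total size at most $\delta\ell$;*

*(b) an axis-parallel cube of side $w$ always holds at most $(\lambda+\eta)(w+3r_0)^k$ robots.*

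*Proof.* Process the pairs of classes in at most $P=K^2$ stages, starting with $\ell_0=\ell$. Let $c$ be given by Lemma III.2 for $\eta/P$.

In stage $s$, cut every current flight into $\lceil200\ell/\ell_{s-1}\rceil$ equal pieces. Let $N_s$ be the total number of pieces. Apply the lemma to the $s$-th pair in each piece, with
$$b=\min\Big\{\frac{\ell_{s-1}}{100\sqrt k},\ \frac{\delta\ell}{4\sqrt k\,PN_s}\Big\},$$
and set $\ell_s=cb$. The total jump size grows by at most $2N_s\sqrt k\,b\le\delta\ell/(2P)$. By induction, $N_s$ and $\ell_s/\ell$ depend only on $s,K,\delta,\eta$. The requirement $b\ge r_0/c$ therefore holds when $\ell$ is large.

At the end, all flights are $(\lambda+\eta,\ell_*)$-thin and all pairs of classes are $\ell_*$-apart, where $\ell_*$ is a fixed fraction of $\ell$. In particular, an $r_0$-cube holds at most $(\lambda+\eta)r_0^k<r_0^k$ robots.

At the start of each flight, move the robots in each cell of the grid $r_0\mathbb Z^k$ to distinct integer points of that cell. Robots in the same class then never collide, and different classes remain far apart. This changes each coordinate by less than $r_0$. For large $\ell$, it adds at most $\delta\ell/2$ to the jumps, proving (a). Bound (1) gives (b). $\blacksquare$

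### C. Local Shuffles at Any Density Below One

**Lemma III.3 (Local Shuffle).** *Fix $\lambda<1$. Suppose that two collision-free $(\lambda,r)$-sparse configurations differ by a jump of size at most $b$. A smooth plan between them, of makespan $O_\lambda(b+r)$, can be computed in polynomial time.*

*Proof.* Rounding all coordinates down is a collision-free flight, since $x-y\ge1$ implies $\lfloor x\rfloor-\lfloor y\rfloor\ge1$. Apply it to both configurations. Motions inside disjoint boxes of integer points can then run in parallel.

*Step 1: Unlabeled motion.* In a box of integer points, any set of $N$ robots can be moved, by $k$ flights, onto a set that depends only on $N$. In one dimension, slide the robots to one end in their current order.

In higher dimensions, let the box have $H$ layers along its last axis. Number the robots consecutively, one vertical line after another. Within a line, these numbers are distinct modulo $H$. Slide the robots of the line, preserving their order, onto that set of residues. The population of each layer now depends only on $N$, so induction applies in all layers at once. By reversal, any $N$-point set can be moved onto any other by $2k$ flights.

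*Step 2: Labeled motion with ample room.* Consider a box whose sides are powers of two between $4$ and $w$. Its *sites* are the points whose coordinates, measured from its corner, are all $1$ modulo $4$. Index the sites by the binary digits of their coordinates.

Beneš's theorem [18] states that every permutation of $\{0,1\}^m$ is a product of $2m-1$ rounds, using the bits $1,\dots,m,\dots,1$ in turn. Each round exchanges some pairs that differ only in its bit.

Such pairs of sites differ by a fixed multiple of a coordinate vector $e$. Choose another coordinate vector $e'$. Robots that must travel in direction $\pm e$ step aside by $\pm e'$, travel, and step back. These three flights are collision-free. Since the travel distances form geometric series, any permutation of the sites takes $O(\log w)$ flights of total length $O(w)$.

*Step 3: Labeled motion in a crowded cube.* Fix $\lambda'<1$. Let $w$ be a large power of two, and suppose that a $w$-cube holds $N\le\lambda'w^k$ robots. By Step 1, any reconfiguration reduces to permuting the first $N$ points of the cube, ordered by height.

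Cut this set into horizontal slabs of thickness $v$, the largest power of two with $2\cdot4^kv\le(1-\lambda')w/2$. There are $O_{\lambda'}(1)$ slabs. To permute two adjacent slabs arbitrarily, lift all robots above them by $2\cdot4^kv$. The two slabs are then alone in a box of that height. This box has $2vw^{k-1}$ sites, which suffices for their robots. Move the robots to sites by Step 1, permute them by Step 2, and undo the preparation.

An upward sweep through adjacent pairs can collect and place all robots destined for the top slab, which is no larger than the others. Repeat on the remaining slabs. This takes $O_{\lambda'}(\log w)$ flights of total length $O_{\lambda'}(w)$.

*Step 4: Crossing cube boundaries.* Put $\lambda_1=(1+\lambda)/2$ and $\lambda'=(1+\lambda_1)/2$. Choose a sufficiently large power of two $w=O_\lambda(b+r)$. Each cell of the grid $w\mathbb Z^k$ then holds at most $\lambda_1w^k$ robots in either configuration, and the two cells of each robot coincide or touch.

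For each ordered pair of cells, split its robots evenly into $m$ batches. Transfer the batches one at a time. During batch $j$, a cell contains only starts from batches $j,\dots,m$ and goals from batches $1,\dots,j$. Its population is therefore at most
$$(m+1)(\lambda_1w^k/m+3^k)\le\lambda'w^k,$$
for a suitable constant $m$ and large $w$.

There are $2^k$ grids of $2w$-cubes formed from cells. Any two touching cells share a cube in one of them. So $2^k$ parallel applications of Step 3 transfer a batch, and one last application places every robot exactly. Smooth execution takes time $O_\lambda(w)$.

Only occupied cells, lines and Beneš subnetworks need to be processed, so the running time is polynomial. $\blacksquare$

## IV. Theoretical Analysis

We first combine the three parts of the algorithm.

**Proposition IV.1 (Realizing Fluid Plans).** *For every $\lambda<1$ and $\varepsilon>0$ there is $C$ with the following property. On a $(\lambda,r)$-sparse instance with $T\ge Cr$, WEAVE runs in polynomial time and either fails or returns a smooth plan of makespan at most $(1+\varepsilon)T$. It does not fail if a fluid plan of duration $T$ and load $\lambda$ at scale $r$ exists.*

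*Proof.* Put $\eta=(1-\lambda)/4$. We choose $\delta$, then $r_0$, then $C$. Lemma III.1(a) gives the claim about failure.

If the program is feasible, apply Proposition III.1, with $\ell=\tau$, to each flight from Lemma III.1(b). We obtain $O_{\lambda,\delta}(1)$ collision-free flights of total length at most $(1+\delta)T$. The jumps, including those from $S$ and to $G$, have total size at most $M\delta\tau+O(\delta T)=O(\delta T)$.

By Proposition III.1(b) and (1), the configurations at all jumps are $(\lambda+3\eta,r_1)$-sparse, for some $r_1=O_\lambda(r+r_0)$. Execute each jump by Lemma III.3. The constant in that lemma does not depend on $\delta$. The makespan is therefore
$$(1+O_\lambda(\delta))\,T+O_{\lambda,\delta}(r),$$
which is at most $(1+\varepsilon)T$ for small $\delta$ and large $C$. $\blacksquare$

An optimal plan may fill some regions completely. The next lemma creates a little room in them.

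**Lemma IV.1 (Creating Slack).** *For every $\rho<1$ and $\varepsilon>0$ there is $\lambda\in[\rho,1)$ with the following property. If a $(\rho,r)$-sparse instance has a plan of makespan $T\ge r$, then it has a fluid plan of load $\lambda$ at scale $r$ and duration at most $(1+\varepsilon)T+O(r)$.*

*Proof.* Let $\xi$ be the sum of independent uniform points of $[-\frac12,\frac12]^k$ and $[-\frac r2,\frac r2]^k$. Let $F_t$ be the sum over $i$ of the probability densities of $p_i(t)+\xi$. Disjointness gives $F_t\le1$, and sparsity gives $F_0,F_T\le\rho$.

Put $\rho'=(1+\rho)/2$. Robots travel at most $T$. So by (1) there is $\Lambda=\Lambda(\rho)$ such that $F_t$ has mean at most $\rho'$ on every $\Lambda T$-cube.

Fix a smooth probability density supported in the ball of radius $\varepsilon/4$, and let $\phi$ be the density obtained by dilating it by $T$. With $Y$ uniform in $[0,\Lambda T]^k$, define
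$$f_t=F_t*\phi,\qquad u_t(x)=\mathbb E\Big[Y\int_0^1f_t(x-zY)\,dz\Big].$$
Then
$$\operatorname{div}u_t(x)=f_t(x)-\mathbb Ef_t(x-Y)\ge f_t(x)-\rho'.$$
Both $|\nabla f_t|$ and, by the speed limit, $|\partial_tf_t|$ are at most $F_t*|\nabla\phi|=O_\varepsilon(1/T)$. Hence $|u_t|/T$, $|\nabla u_t|$ and $|\partial_tu_t|$ are $O_{\rho,\varepsilon}(1)$.

For small $\beta>0$, the map $\Phi_t(x)=x+\beta u_t(x)$ is therefore a diffeomorphism. Its Jacobian is at least $1+\beta(f_t-\rho')-C_1\beta^2$, where $C_1=C_1(\rho,\varepsilon)$.

Let $\zeta$ have density $\phi$, independently of $\xi$, and consider the paths $\Phi_t(p_i(t)+\xi+\zeta)$. Their speed is at most $1+O_{\rho,\varepsilon}(\beta)$. Their total density at $\Phi_t(x)$ is at most
$$\frac{f_t(x)}{1+\beta(f_t(x)-\rho')-C_1\beta^2}\le\frac1{1+\beta(1-\rho')-C_1\beta^2}<1,$$
because the first fraction increases with $f_t(x)\le1$. Slow these paths uniformly so that they obey the speed limit.

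It remains to connect the endpoints. First move linearly from $s_i$ to $s_i+\xi+\zeta$, in time $\varepsilon T/4+O(r)$. The offset has the same law for all robots, so the load stays at most $\rho$. Next move linearly from each point $x$ to $\Phi_0(x)$, in time $O_{\rho,\varepsilon}(\beta T)$. Since $f_0\le\rho$, the density stays below $\rho'$ for small $\beta$. Treat the goals symmetrically, and choose $\beta$ small in terms of $\rho$ and $\varepsilon$. $\blacksquare$

**Theorem IV.1 (Asymptotic Makespan Optimality).** *For every $k\ge2$, $\rho<1$ and $\varepsilon>0$, there are a constant $C$ and a polynomial time algorithm that, given $r$ and a $(\rho,r)$-sparse instance of unit cubes in $\mathbb R^k$, returns a smooth plan of makespan at most $(1+\varepsilon)\mathrm{OPT}+Cr$.*

*Proof.* Take $\lambda$ from Lemma IV.1, and let $C_0$ be the constant from Proposition IV.1. Run WEAVE with $T=C_0r(1+\varepsilon)^j$, for $j=0,1,\dots$, until it succeeds.

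Fluid plans can be lengthened by waiting at the goals. Success is therefore guaranteed once $T\ge(1+\varepsilon)(\mathrm{OPT}+r)+O(r)$. Lemma III.3 gives $\mathrm{OPT}=O_\rho(D+r)$, so the number of trials is logarithmic. The makespan is at most $(1+\varepsilon)^3\mathrm{OPT}+O_{\rho,\varepsilon}(r)$. Rescale $\varepsilon$. $\blacksquare$

Next, we compute the price of congestion. Define
$$\operatorname{str}_k(\rho)=\lim_{x\to\infty}\ \sup\ \mathrm{OPT}/D,$$
where the supremum is over all $r\ge1$ and all $(\rho,r)$-sparse instances with $D\ge xr$.

**Proposition IV.2 (Stretch Upper Bound).** *As $\rho\to0$, $\operatorname{str}_k(\rho)\le1+(c_k+o(1))\rho^{2/(k-1)}$.*

*Proof.* We bound loads by the following observation. Let $\mu,\mu'$ be measures that do not depend on the robot. Suppose that each $\gamma_i(t)$ has law at most the translate of $\mu$ by $s_i$ plus the translate of $\mu'$ by $g_i$. For an $r$-cube $Q$,
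$$\sum_i\mu(Q-s_i)=\int\#\{i:s_i\in Q-x\}\,d\mu(x)\le\rho r^k\mu(\mathbb R^k),$$
and similarly for $\mu'$. So the load at time $t$ is at most $\rho$ times the total mass of $\mu+\mu'$.

Fix a small $\beta>0$, and let $\varepsilon>0$ be sufficiently small in terms of $\beta$. We construct a fluid plan of duration $T=D/(1-\varepsilon)$. Measure length and time in units of $T$. Consider a robot with start $s$, goal $g$ and $d=|g-s|\le1-\varepsilon$.

*Short trips: $d\le1-\beta^2$.* Choose $\zeta$ uniformly in the ball of radius $\beta^2$, and use the path
$$s+t(g-s)+\min(t,1-t)\,\zeta.$$
Its position has the form $s+tv$ for $t\le\frac12$, and $g+(1-t)v$ for $t\ge\frac12$. In each case, the law of $v$ is at most $\beta^{-2k}$ times the uniform law on the unit ball. Short trips thus need mass $\beta^{-2k}$.

*Long trips: $d>1-\beta^2$.* Choose a turning time $a$ uniformly in $[\frac12-\beta,\frac12+\beta]$. Independently, choose a uniform unit vector $\theta$ within angle $\alpha$ of $g-s$. Fly at unit speed to $w=s+a\theta$ and wait there. Then fly straight to $g$ at unit speed, arriving at time $1$.

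The cosine rule gives $|g-w|^2\le(d-a)^2+a\alpha^2$, and so
$$d-a\le|g-w|\le d-a+\frac a{d-a}\cdot\frac{\alpha^2}2.$$
Here $a/(d-a)=1+O(\beta)$. We can therefore choose a common angle $\alpha=(1-O(\beta))\sqrt{2\varepsilon}$ for which the last term is at most $\varepsilon$. The waiting time $1-a-|g-w|$ then lies in $[0,\beta^2]$.

Let $\nu$ be the uniform probability measure on the unit sphere. The cap of angle $\alpha$ has measure
$$\Omega=(1+O(\alpha^2))\frac{\omega_{k-1}}{k\omega_k}\alpha^{k-1},$$
and the law of $\theta$ is at most $\nu/\Omega$.

On the last leg, the position is $g+(1-t)\theta'$, where $\theta'=(w-g)/|w-g|$. The components orthogonal to $g-s$ satisfy $\theta'_\perp=a\theta_\perp/|w-g|$. For fixed $a$, this map has derivative $\frac a{d-a}I+O(\alpha^2)$ on the ball $|\theta_\perp|\le\sin\alpha$. It is therefore injective, and the conditional law of $\theta'$ is at most $(1+O(\beta))\nu/\Omega$.

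At time $t$, the three parts of a long trip are bounded as follows.

| Part | Necessary condition | Position | Mass needed |
|---|---|---|---|
| First leg | $a>t$ | $s+t\theta$ | $\Pr[a>t]/\Omega$ |
| Waiting | $t-\beta^2\le a\le t$ | $s+a\theta$ | $\beta/(2\Omega)$ |
| Last leg | $a\le t$ | $g+(1-t)\theta'$ | $(1+O(\beta))\Pr[a\le t]/\Omega$ |

The law of $a$ is the same for all robots, so the dominating measures are too. The total load is at most
$$\frac{(1+O(\beta))\rho}{\Omega}+\rho\beta^{-2k}=(1+O(\beta))\,\rho\,(c_k/\varepsilon)^{(k-1)/2}+\rho\beta^{-2k}.$$
Take $\varepsilon=(1+C_2\beta)c_k\rho^{2/(k-1)}$, with $C_2=C_2(k)$ large. For small $\beta$ and sufficiently small $\rho$, the load is below one. Proposition IV.1 gives $\operatorname{str}_k(\rho)\le1/(1-\varepsilon)$. Let $\rho\to0$ and then $\beta\to0$. $\blacksquare$

**Proposition IV.3 (Stretch Lower Bound).** *As $\rho\to0$, $\operatorname{str}_k(\rho)\ge1+(c_k-o(1))\rho^{2/(k-1)}$.*

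*Proof.* Fix a small $\beta>0$, and let $\rho$ be sufficiently small in terms of $\beta$.

*The instance.* The starts are the points of a cubic lattice of density $\rho^-$ in the shell $\big||s|-D/2\big|\le\beta D$. The goal of $s$ is $s-Ds/|s|$. Every straight trip has length $D$ and passes through the origin.

Near the shell, this map changes distances and volumes by factors $1+O(\beta)$. Consider the starts whose goals lie in a given $\sqrt D$-cube. Their lattice cells map to disjoint sets of volume $(1+O(\beta))/\rho^-$, all within $O_\rho(1)$ of that cube. A suitable $\rho^-=(1-O(\beta))\rho$ thus makes the instance collision-free and $(\rho,\sqrt D)$-sparse for large $D$. The number of robots satisfies
$$n\ge(1-O(\beta))\,2\beta\,k\omega_k2^{1-k}\rho D^k.\tag{5}$$

Fix $0<\varepsilon\le c_k\rho^{2/(k-1)}$, and suppose that plans of makespan $(1+\varepsilon)D$ exist for arbitrarily large $D$. Measure length and time in units of $D$. Each robot now has volume $D^{-k}$.

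*Paths are almost straight near the origin.* For one robot, put $a=|s|$ and $e=-s/a$. Write
$$p(t)=(t-a-z(t))\,e+y(t),\qquad y(t)\perp e.$$
The delay $z$ is nondecreasing, from $0$ to $\varepsilon$. The speed limit gives $|\dot y|^2\le1-(1-\dot z)^2\le2\dot z$, so $\int|\dot y|^2\,dt\le2\varepsilon$.

The path stays in the ellipsoid $|p-s|+|p-g|\le1+\varepsilon$. Hence
$$|y(t)|\le b:=\tfrac12\sqrt{2\varepsilon+\varepsilon^2}.$$
For $|t-a|\le2b$, Cauchy–Schwarz gives
$$\big|p(t)-(t-a)e-y(a)\big|\le\varepsilon+2\sqrt{\varepsilon b}=O(b^{3/2}).\tag{6}$$

*A weight that every robot must collect.* Consider the function $\pi^{-1}(1-|x|^2)^{-1/2}$ on the open unit ball. Its integral along every chord is $1$, so its total integral is $\omega_{k-1}$.

Dilate it by $1+\beta$, divide it by $1+\beta$, and mollify it at radius $\beta/2$. The resulting smooth function $\Psi\ge0$ is supported in $|x|\le2$. It has integral $1$ along every line that meets the closed unit ball. Put $\Psi_b(x)=\Psi(x/b)/b$, so that
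$$\int\Psi_b=(1+O(\beta))\,\omega_{k-1}b^{k-1}.$$
By (6), every robot satisfies
$$\int_{a-2b}^{a+2b}\Psi_b(p(t))\,dt\ge1-O_\beta(\sqrt b)\ge1-\beta.$$

The robots have disjoint interiors and diameter $O(1/D)$. At each time, therefore,
$$\sum_i\Psi_b(p_i(t))\le(1+o(1))D^k\int\Psi_b\qquad(D\to\infty).$$
Integrate over $|t-\frac12|\le\beta+2b$. Since $b\le\beta^2$ for small $\rho$, we obtain
$$n\le(1+O(\beta))\,2\beta\,\omega_{k-1}b^{k-1}D^k.$$
Comparison with (5) gives $(2b)^{k-1}\ge(1-O(\beta))k\omega_k\rho/\omega_{k-1}$. Thus $\varepsilon\ge(1-O(\beta))c_k\rho^{2/(k-1)}$. Since $\beta$ is arbitrary, the claim follows. $\blacksquare$

The two propositions and Theorem IV.1 give the stretch law.

**Theorem IV.2 (Sharp Stretch at Low Density).** *For unit cubes in $\mathbb R^k$, with $k\ge2$ fixed,*
$$\operatorname{str}_k(\rho)=1+(c_k+o(1))\,\rho^{2/(k-1)}\qquad\text{as }\rho\to0.$$
*For fixed $\rho<1$ and $\varepsilon>0$, every $(\rho,r)$-sparse instance with $D/r$ sufficiently large has a smooth plan of makespan at most $(\operatorname{str}_k(\rho)+\varepsilon)D$, computable in polynomial time.*

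We now return to the random instances of [1], with motion no longer confined to the grid.

**Corollary IV.1 (Random Instances).** *Fix $\rho\in(0,1)$, $\sigma\ge1$ and $\varepsilon>0$. Let $m_1,\dots,m_k\to\infty$ with bounded ratios, and put $\Delta=(\sum_jm_j^2)^{1/2}$. Let $V=\sigma\mathbb Z^k\cap\prod_j[0,m_j)$, and suppose that $n=\lfloor\rho\prod_jm_j\rfloor\le|V|$. Choose $S$ and $G$ as independent uniform placements of the robots on distinct points of $V$.*

*With high probability, $\mathrm{OPT}\ge(1-\varepsilon)\Delta$, and a smooth plan of makespan at most $(1+\varepsilon)\Delta$ is computed in polynomial time.*

*Proof.* Cut the box into $N^k$ congruent parts, where $N=\lfloor\Delta^{1/3}\rfloor$. The expected number of robots going from one given part to another is $(1+o(1))n/N^{2k}=\Theta(\Delta^{k/3})$. By Chernoff bounds for sampling without replacement, all these numbers are $(1+o(1))n/N^{2k}$ with high probability. Opposite corners then give the lower bound.

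Let each robot choose a uniform point $x$ in its start part and a uniform point $y$ in its goal part. The sum of the laws of $(x,y)$ is at most $(1+o(1))n$ times the law of two independent uniform points of the box.

Join $x$ to $y$ by a random billiard path, as follows. In coordinate $j$, choose an independent random sign, and take $u_j\in[-m_j,m_j)$ with $x_j+u_j\equiv\pm y_j\pmod{2m_j}$. At time $t\Delta$, the coordinate is $\operatorname{dist}(x_j+tu_j,\,2m_j\mathbb Z)$. The speed is at most one.

For independent uniform $x$ and $y$, the variable $u_j$ is uniform and independent of $x_j$. By its symmetry, giving $x_j$ a random sign does not change the law of the position. The signed $x_j$ is uniform modulo $2m_j$, so the position is uniform in the box at all times. The total density of the robots is thus at most $\rho+o(1)$.

Connect $s_i$ to $x$, and $y$ to $g_i$, inside their parts. This takes time $O(\Delta^{2/3})$ and has load $\rho+o(1)$ at scale $r=\Delta^{5/6}$. Apply Proposition IV.1 with $\lambda=(1+\rho)/2$. $\blacksquare$

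Finally, let the robots be translates of a fixed convex body $\mathcal B$ with the origin in its interior. An elongated ellipsoid is a standard model of downwash [10]. Choose the unit of length so that the densest packing by translates of $\mathcal B$ has one body per unit volume. Choose $H$ with $\mathcal B\subseteq[-H/2,H/2]^k$.

**Corollary IV.2 (Other Shapes).** *There is $\rho_0=\rho_0(\mathcal B)>0$ such that Theorems IV.1 and IV.2 hold for translates of $\mathcal B$, with the same $c_k$, on instances with $\rho\le\rho_0$ whose starts, and whose goals, have pairwise $\ell_\infty$-distances at least $H$. The constant $C$ may depend on $\mathcal B$.*

*Proof.* A $w$-cube contains at most $(w+H)^k$ robot positions, since otherwise periodic repetition would beat the densest packing. Applied with $w=\sqrt D$, this gives the bound on $\sum_i\Psi_b(p_i(t))$ in Proposition IV.3.

In Lemma IV.1, omit the first summand of $\xi$. Then $F_t\le(1+H/r)^k$. Replace $r$ by a large constant multiple, so that the excess over one is much smaller than $\beta(1-\rho')$. The resulting load is still below one.

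It remains to adapt Proposition IV.1. For any $\eta\in(0,\frac14)$, a cube of sufficiently large constant side $w$ can hold at least $(1-\eta)w^k$ whole bodies. Call it a *container*. After routes have been assigned, divide each flock among as few containers as possible. For large $T/r$, the robots with a given value of $[s_i]$ need at most $2\rho(h/w)^k+O_\delta(1)$ containers.

Choose $\Lambda=\Lambda(\mathcal B)\ge2H$ so that dilating the positions of any packing by $\Lambda$ separates them by $2H$ in $\ell_\infty$. Put $\rho_0=\Lambda^{-k}/4$. The containers can then be centered at distinct points of $\Lambda w\mathbb Z^k$, each within $O(h)$ of the starts of its robots.

Apply Lemma III.3 to the bounding cubes, to move the robots to the $\Lambda$-dilations of their positions in the containers. This takes time $O(h+r)$. Then contract each group toward its center. By convexity, this flight is collision-free, and each group stays in its own cube of side $\Lambda w$.

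From here on, run WEAVE with the containers as the robots, keeping their routes and measuring length in units of $w$. The load grows by the factor $1/(1-\eta)$, apart from one rounding per route, so it stays below one for small $\eta$. Unpack the containers at the goals by reversing the packing procedure. $\blacksquare$

The optimal packing fractions are $\pi/\sqrt{12}$ for discs and $\pi/\sqrt{18}$ for balls [19]. In terms of the occupied volume fraction $\varphi\to0$, the limiting worst-case stretch for separated starts and goals is therefore
$$1+(6+o(1))\,\varphi^2\ \text{ for discs},\qquad 1+\Big(\frac{6\sqrt2}{\pi}+o(1)\Big)\varphi\ \text{ for balls in }\mathbb R^3.$$
By affine invariance of the packing fraction, the second formula also holds for translates of any ellipsoid.

## V. Conclusion

We showed that, on long trips through open space, a sparse labeled swarm behaves like a fluid limited only by speed and packing density. This gives an asymptotic approximation scheme for the makespan under bounds on higher derivatives. It also gives the leading term of the worst-case cost of congestion at low density.

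Three questions remain open. The first is to reduce the additive term, which is very large because every pair of velocity classes receives its own scale. The second is to compute $\operatorname{str}_k(\rho)$ at fixed $\rho$. The third is to identify the environments with walls or obstacles in which the fluid description remains valid.
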